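# Resolution Limits for the Conditional Tail Index with Gaussian Functional Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** The functional Pickands estimator of He, Cheng and Tong is meant for short, light and heavy conditional tails alike. We ask how far into such tails one can see when the covariate is truly infinite-dimensional. The covariate is Gaussian with eigenvalues of order $j^{-2\alpha}$, $\alpha>1/2$. The conditional tails are generalized Pareto up to a second-order term of exponent $\beta$, with unknown Lipschitz location and scale. For an index $\gamma<0$, a bandwidth $h$ and an intermediate level $\tau_n$, the estimator is consistent once $\tau_n^{|\gamma|}$ dominates both $h^{2\alpha/(2\alpha-1)}$ and the response bandwidth. Below the first threshold, its unsmoothed uniform-kernel version converges to zero in a locally linear model, so that a short tail is reported as light. For a known covariate law, we then find the minimax rate up to a factor $(\log n)^{o(1)}$. If the index is constant and lies in $[\gamma_1,\gamma_2]$ with $\gamma_1<\gamma_2<0$, the rate is $(\log n)^{-(\alpha+1/2)\beta/|\gamma_1|}$. If the interval contains zero, the exponent is capped at $2\alpha+1$. If the index is only Lipschitz, it is capped at $\alpha-1/2$.

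**Keywords** Conditional tail index, functional covariate, Pickands estimator, minimax rate, concentration of measure

**MR(2010) Subject Classification** 62G32, 62G20

## 1 Introduction

Extrapolating a conditional quantile beyond the data requires an estimate of the conditional tail index $\gamma(x)$. For covariates that are curves, [9] treated the case $\gamma(x)>0$. [12] removed the sign restriction by carrying the refined Pickands estimator of [6, 7] over to functional data. Their theory requires the oscillation $V_n(x)$ of the conditional survival function over a ball of radius $h$ to vanish. If the tail is short and its endpoint moves with the covariate, this keeps the estimator at a distance much larger than $h$ from the endpoint. In infinite dimension, $h$ typically cannot shrink faster than a power of $\log n$. This raises a question: how close to the endpoint can one see, with this estimator or with any other, and what is the corresponding limit for a light tail?

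Without covariates, the optimal rates are polynomial [11]. With a finite-dimensional covariate, [13] estimated a boundary while adapting to its sharpness. With a functional covariate, [5] studied residual-based estimation for heavy tails, and [15] obtained logarithmic lower bounds for pointwise regression. Recently, [14] showed that the $L^2$ minimax rate for Lipschitz regression is $(\log n)^{-\alpha-1/2}$ when the Gaussian covariate has eigenvalues of order $j^{-2\alpha}$; see also [1, 3]. We know of no minimax result for a nonpositive tail index with functional covariate, and of no description of the estimator of [12] when its oscillation condition fails.

For these Gaussian covariates, and for tails close to generalized Pareto with Lipschitz parameters, the answer involves three distances from the endpoint. The oscillation condition stops at $(\log n)^{-\alpha+1/2}$. The kernel estimator in fact works down to $(\log n)^{-\alpha}$, because it ignores a common shift and Lipschitz functions concentrate inside small balls. The statistical limit is $(\log n)^{-\alpha-1/2+o(1)}$, and when the covariate law is known it is reached by a signed Hermite kernel. At $\gamma=0$ the unknown scale creates a separate barrier, which is present even for exact generalized Pareto laws.

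Several tools come from earlier work. Weighted Hermite series and random lower-bound functions appear in [1, 3, 14]. Disguising a nuisance function as noise is the device of [17], and the addition of edge exponents under convolution is familiar from [10]. We also use Pisier's rotation argument [16], a change of measure in the spirit of [2], and Richardson extrapolation.

## 2 Main Results

### 2.1 Notation and Assumptions

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space. Fix $x\in\mathcal F$, and put $\bar F(y|u)=\mathbb P(Y>y|X=u)$ and $\rho_x(h)=\mathbb P(\|X-x\|\le h)$. Let
$$\bar G_\gamma(z)=(1+\gamma z)_+^{-1/\gamma},\qquad \bar G_0(z)=e^{-z},\qquad U_\gamma(v)=\int_1^v u^{\gamma-1}du,$$
so that $\bar G_\gamma(U_\gamma(1/p))=p$. Fix $\alpha>1/2$, $\beta>0$, $L\ge1$ and $\Gamma=[\gamma_1,\gamma_2]$ with $\gamma_1<\gamma_2$.

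**(A1)** $X$ has a centred Gaussian law $\mu$ with covariance eigenvalues $\lambda_j\asymp j^{-2\alpha}$. Writing $u^{(j)}$ for the coordinates of $u$ in the eigenbasis, $\sum_{j\le N}(x^{(j)})^2/\lambda_j=O(N)$.

**(A2)** The functions $m,\log\sigma:\mathcal F\to[-L,L]$ and $\gamma:\mathcal F\to\Gamma$ are $L$-Lipschitz.

**(A3)** With $G(y|u)=\bar G_{\gamma(u)}((y-m(u))/\sigma(u))$, for all $u$ and all $y\ge m(u)$,
$$|\bar F(y|u)-G(y|u)|\le L\,G(y|u)^{1+\beta}.$$

**(A4)** The kernel $\mathcal K$ lies between two positive constants on $[0,1]$ and vanishes elsewhere. $H$ is the distribution function of a density supported in $[-1,1]$.

The condition on $x$ holds at $x=0$ and at $\mu$-almost every $x$. (A3) is the usual neighbourhood of a generalized Pareto law [8], and (A4) is the kernel assumption of [12]. Let $\mathcal P_1$ be the class of conditional laws satisfying (A2) and (A3), and let $\mathcal P_0$ be the subclass with constant $\gamma$.

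When $\gamma(u)<0$, we write
$$G(y|u)=A(u)(y^*(u)-y)_+^{\kappa(u)},\qquad \kappa=-1/\gamma,\quad y^*=m+\kappa\sigma,\quad A=(\kappa\sigma)^{-\kappa}.\tag{2.1}$$

### 2.2 Estimation

The estimator of [12] starts from
$$\hat{\bar F}_n(y|x)=\frac{\sum_i\mathcal K(\|X_i-x\|/h)H((Y_i-y)/g)}{\sum_i\mathcal K(\|X_i-x\|/h)}$$
and its generalized inverse $\hat q_n(\cdot|x)$. When $g=0$, the factor involving $H$ is $\mathbb I\{Y_i>y\}$. For fixed $K\ge3$, $r\in(0,1)$, $l_k=r^{k-1}$ and weights with $\sum_k w_k=1$,
$$\hat\gamma_n^P(x)=\frac1{\log r}\sum_{k=1}^{K-2}w_k\log\frac{\hat q_n(l_k\tau_n|x)-\hat q_n(l_{k+1}\tau_n|x)}{\hat q_n(l_{k+1}\tau_n|x)-\hat q_n(l_{k+2}\tau_n|x)}.$$
Its deterministic tuning sequences are assumed to satisfy
$$h\to0,\qquad \tau_n\to0,\qquad n\rho_x(h)\tau_n\to\infty.\tag{2.2}$$

Our second estimator uses $\mu$. It depends on constants $a\in(\alpha-\frac12,\alpha+\frac12)$ and $\eta\in(0,1)$, and on positive integers $J$ and $B$. Put $b=(\alpha+\frac12-a)/3$ and
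$$\epsilon=(\log n)^{-a},\qquad \epsilon'=(\log n)^{-a-b},\qquad \Lambda=(\log n)^{2a+4b}.$$
Choose $\theta_n$ so that $\Omega(v)=n^{1/4}\exp(-\theta_n\|v-x\|^2)$ has $\mu$-integral one. The law $\nu=\Omega\mu$ is Gaussian, with independent coordinates of variances at most $\lambda_j$. Let $\mathrm{He}_{\mathbf k}$ be its orthonormal product Hermite polynomials, and set
$$\vartheta_j=\min\{\pi/2,\ \epsilon'\lambda_j^{-1/2}\},\qquad \varrho_{\mathbf k}=\prod_j(\cos\vartheta_j)^{k_j},\qquad I=\Big\{\mathbf k:\sum_jk_j/\lambda_j\le\Lambda\Big\}.$$
Draw a curve $V\sim\nu$ independently of the data, and define
$$\hat S(y)=\frac1n\sum_{i=1}^n\Omega(X_i)\sum_{\mathbf k\in I}\varrho_{\mathbf k}\mathrm{He}_{\mathbf k}(V)\mathrm{He}_{\mathbf k}(X_i)\,\mathbb I\{Y_i>y\}.$$
Let $\mathcal Y=\epsilon^B\mathbb Z\cap[-\epsilon^{-B},\epsilon^{-B}]$ and $\hat Q(p)=\min\{y\in\mathcal Y:\hat S(y)\le p\}$. The associated Pickands statistic is
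$$\tilde\gamma(\tau)=\log_2\frac{\hat Q(\tau/4)-\hat Q(\tau/2)}{\hat Q(\tau/2)-\hat Q(\tau)}.$$

For short tails we also cancel the effect of the remaining endpoint fluctuations. Define $\pi_0,\dots,\pi_{J+1}$ by
$$\sum_k\pi_kz^k=(z-1)\prod_{j=1}^J\frac{z-2^{-j}}{1-2^{-j}}.$$
Then $\sum_kk\pi_k=1$, and $\sum_k\pi_k2^{-jk}=0$ for $0\le j\le J$. With $\hat y=\hat Q(\epsilon^{1+1/\eta})$ and $t=\epsilon^B\lceil\epsilon^{1-\eta-B}\rceil$, put
$$\check\gamma=-\Big(\sum_k\pi_k\log_2\hat S(\hat y-2^kt)\Big)^{-1}.$$
Finally, let $\hat\gamma_n^*=\check\gamma$ if $\tilde\gamma(\epsilon^\eta)<-2\eta$, and $\hat\gamma_n^*=\tilde\gamma(\epsilon^{2/\beta})$ otherwise. Undefined expressions are set to zero.

### 2.3 Asymptotic Results

**Theorem 2.1** *Assume (A1)–(A4), (2.2) and $\gamma(x)<0$. Put $s_n=h^{2\alpha/(2\alpha-1)}$ and $t_n=\tau_n^{|\gamma(x)|}$.*

*(1) If $(s_n+g)/t_n\to0$, then*
$$\hat\gamma_n^P(x)-\gamma(x)=O_{\mathbb P}\Big((n\rho_x(h)\tau_n)^{-1/2}+\tau_n^\beta+h\log\frac1{\tau_n}+\frac{(s_n+g)^2}{t_n^2}\Big)=o_{\mathbb P}(1).$$

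*(2) Let $\mathcal K=\mathbb I_{[0,1]}$ and $g=0$. Let $Y=m(X)+Z$, where $Z$ is independent of $X$ with survival function $\bar G_\gamma$, $\gamma<0$, and $m(u)$ is $u^{(1)}-x^{(1)}$ truncated to $[-1,1]$. If $t_n/s_n\to0$, then $\hat\gamma_n^P(x)\to0$ in probability.*

In the model of part (2), the condition $V_n(x)\to0$ of [12] forces $h/t_n\to0$. Part (1) thus covers levels excluded by that condition. By Lemma 4.1 below, (2.2) implies $s_n\ge c(\log n)^{-\alpha}$. Hence, in that model, every admissible level that decays like a power of $n$ gives the wrong limit.

With the convention $\beta/0=\infty$, define
$$R_0=\begin{cases}(\alpha+\frac12)\,\beta/|\gamma_1|,&\gamma_2<0,\\ (\alpha+\frac12)\min\{2,\ \beta/|\gamma_1|\},&\gamma_1\le0\le\gamma_2,\\ \infty,&\gamma_1>0,\end{cases}\qquad R_1=\min\{R_0,\ \alpha-\tfrac12\}.$$

**Theorem 2.2** *Assume (A1), and let $\chi\in\{0,1\}$ with $R_\chi<\infty$. For every $\delta>0$ and every sequence of possibly randomized estimators $\hat\gamma_n$,*
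$$\liminf_{n\to\infty}\sup_{\mathcal P_\chi}\mathbb P\big(|\hat\gamma_n-\gamma(x)|>(\log n)^{-R_\chi-\delta}\big)\ge\tfrac12.$$

**Theorem 2.3** *Under the same assumptions, for every $\delta>0$ there are $a,\eta,J,B$ such that*
$$\sup_{\mathcal P_\chi}\mathbb P\big(|\hat\gamma_n^*-\gamma(x)|>(\log n)^{-R_\chi+\delta}\big)\to0.$$

The two theorems identify the minimax exponent, but they do not determine the factor $(\log n)^{o(1)}$. By Markov's inequality, the median of $\hat\gamma_n^*$ over $V$, given the data, is a nonrandomized estimator with the same property.

The excluded case is that of a constant index with $\gamma_1>0$. There the marginal tail of $Y$ is $cy^{-1/\gamma}(1+O(y^{-\min\{1,\beta/\gamma\}}))$, so the classical polynomial rates are available without using $X$.

**Corollary 2.4** *Assume (A1), (2.2), $\gamma_2<0$, $\mathcal K=\mathbb I_{[0,1]}$ and $g=0$. For every $\delta>0$,*
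$$\liminf_{n\to\infty}\sup_{\mathcal P_0}\mathbb P\big(|\hat\gamma_n^P(x)-\gamma|>(\log n)^{-\alpha\beta/|\gamma_1|-\delta}\big)\ge\tfrac12.$$
*Hence no such tuning of this estimator attains the exponent $R_0$.*

## 3 Examples

Let $X$ be Brownian motion in $L^2[0,1]$, so that $\alpha=1$. The three distances from the endpoint are then $(\log n)^{-1/2}$, $(\log n)^{-1}$ and $(\log n)^{-3/2}$. Table 1 gives some minimax exponents.

| $\Gamma$ | $R_0$ | $R_1$ |
|---|---|---|
| $[-6,-5]$ | $1/4$ | $1/4$ |
| $[-1,-0.5]$ | $3/2$ | $1/2$ |
| $[-0.1,-0.05]$ | $15$ | $1/2$ |
| $[-0.1,0]$ | $3$ | $1/2$ |

Table 1 Minimax exponents for a Brownian covariate and $\beta=1$

The last two rows show that a light tail can be much harder than a slightly short one.

Theorem 2.1 also has a favourable consequence for $\hat\gamma_n^P(x)$. Choose $h$ with $\rho_x(h)=n^{-1/2}$, take $g\le s_n$, and let $\tau_n^{\beta+2|\gamma(x)|}=s_n^2$. For Brownian motion and $\beta\ge\frac23|\gamma(x)|$, the error is then $O_{\mathbb P}((\log n)^{-1/2}\log\log n)$, which matches the exponent $R_1=1/2$.

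The simulated covariate in [12] depends on a single real parameter, so that design cannot display these effects. Our results are asymptotic. We report no numerical study, and $\hat\gamma_n^*$ is not offered as a finite-sample procedure.

## 4 Proofs

We begin with two general facts and six lemmas.

The first fact is Caffarelli's contraction theorem [4]. If a law on $\mathbb R^N$ has density $e^{-\phi}$, with $\phi(z)-c|z|^2/2$ convex and possibly infinite, then it is the image of the standard Gaussian law under a $c^{-1/2}$-Lipschitz map.

The second fact concerns Pickands statistics. Let $q_0(p)=m+\sigma U_\gamma(1/p)$ with constant parameters and $\gamma\in\Gamma$. Suppose that
$$q_0(l_k\tau(1+\zeta))\le\hat q(l_k\tau)\le q_0(l_k\tau(1-\zeta))\quad\text{for all }k,\tag{4.1}$$
with $\zeta$ small. The spacings of $\hat q$ then equal $\sigma(l_k\tau)^{-\gamma}(U_\gamma(1/r)+O(\zeta))$, so the Pickands statistic equals $\gamma+O(\zeta)$.

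For $i=0,1$, let $\Psi_i$ and $\mathcal L_i$ be the distribution function and the Laplace transform of $\sum_{j>i}(X^{(j)}-x^{(j)})^2$. Define $\theta_i(v)$ by $\Psi_i(v-1/\theta_i(v))=\Psi_i(v)/e$. For $x=0$, part (3) of the next lemma is due to [15].

**Lemma 4.1** *Assume (A1). As $\theta\to\infty$ and $v\to0$:*

*(1) $-\log\mathcal L_i(\theta)\asymp\theta^{1/(2\alpha)}$ and $-\log\Psi_i(v)\asymp v^{-1/(2\alpha-1)}$;*

*(2) $\Psi_i$ is log-concave, $\theta_i(v)\asymp v^{-2\alpha/(2\alpha-1)}$, and $\Psi_i(v-z/\theta_i(v))\le e^{1-z}\Psi_i(v)$ for $z\ge0$;*

*(3) $\Psi_i(v+z/\theta_i(v))/\Psi_i(v)\to e^z$ locally uniformly in $z$.*

*Proof* (1) We have
$$-\log\mathcal L_i(\theta)=\sum_{j>i}\Big\{\frac12\log(1+2\theta\lambda_j)+\frac{\theta(x^{(j)})^2}{1+2\theta\lambda_j}\Big\}.$$
The logarithms have a sum of exact order $\theta^{1/(2\alpha)}$. The other terms are at most $\lambda_j^{-1}(x^{(j)})^2\min\{1,\theta\lambda_j\}$, and their sum is $O(\theta^{1/(2\alpha)})$ by (A1) and dyadic summation. Now use
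$$\mathcal L_i(\theta)-e^{-\theta v}\le\Psi_i(v)\le e^{\theta v}\mathcal L_i(\theta)$$
with $\theta=cv^{-2\alpha/(2\alpha-1)}$, taking $c$ large for the lower bound and small for the upper bound.

(2) Gaussian measures are log-concave and the sum of squares is convex. Hence $\phi=-\log\Psi_i$ is convex. Comparison with its chords over $[v/2,v]$ and $[v,Cv]$, for large $C$, gives $|\phi'(v)|\asymp v^{-2\alpha/(2\alpha-1)}$. Since $v|\phi'(v)|\to\infty$, eventually $1/\theta_i(v)\le v/2$, and so $\theta_i(v)\asymp|\phi'(v)|$. The last inequality is trivial for $z\le1$ and follows from convexity for $z\ge1$.

(3) Fix an integer $p\ge1$ and split the sum as $S_1+S_2$, where $S_1$ contains $2p$ terms. Since $\mathbb P(S_1\le v)\sim cv^p$, we have $\Psi_i(v)\sim c\,\mathbb E(v-S_2)_+^p$. Thus $\Psi_i^{1/p}$ is asymptotically equivalent to the convex function $c^{1/p}\|(v-S_2)_+\|_{L^p}$.

The ratio in (3) equals $1$ at $z=0$ and $1/e$ at $z=-1$. Log-concavity bounds it on one side by $e^z$. Convexity bounds it on the other side, up to $o(1)$, by $(1+z(1-e^{-1/p}))_+^p$. Letting $p\to\infty$ gives pointwise convergence, and monotonicity makes it locally uniform. □

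**Lemma 4.2** *Assume (A1) and (A4). Let $\mu_h$ have $\mu$-density proportional to $\mathcal K(\|v-x\|/h)$. For every $p\ge1$, every $1$-Lipschitz $f$ and small $h$,*
$$\Big\|f-\int f\,d\mu_h\Big\|_{L^p(\mu_h)}\le C_p\,h^{2\alpha/(2\alpha-1)}.$$

*Proof* Put $D(v)=h^2-\|v-x\|^2$ and $\theta=\theta_0(h^2)/2$. By Lemma 4.1(2), $\mathbb E(e^{\theta D(X)}|D(X)\ge0)\le C$. Hence $\mu_h\le C\mu'$, where $\mu'$ has $\mu$-density proportional to $e^{\theta D}\mathbb I\{D\ge0\}$.

The law $\mu'$ is a Gaussian law with covariance at most $(2\theta)^{-1}$, conditioned on a convex set. Apply the contraction theorem and Gaussian concentration in the first $N$ coordinates, and let $N\to\infty$. This gives $\|f(v)-f(v')\|_{L^p(\mu'\otimes\mu')}\le C_p\theta^{-1/2}$. Up to a constant, the same bound holds under $\mu_h\otimes\mu_h$. Jensen's inequality and Lemma 4.1(2) finish the proof. □

In the next three lemmas, all bounds are uniform over $\mathcal P_\chi$.

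**Lemma 4.3** *Assume (A1). On an event $\mathcal E_n$ whose probability tends to one, $\|V-x\|\le C(\log n)^{1/2-\alpha}$, and there is a law $Q$ on $\mathcal F$ with the following properties.*

*(1) For $f\in\{m,\log\sigma,\gamma\}$, we have $|f(v)-f(V)|\le L\epsilon$ for $Q$-almost every $v$.*

*(2) With $S_Q(y)=\int\bar F(y|v)Q(dv)$, we have $\max_{y\in\mathcal Y}|\hat S(y)-S_Q(y)|\le\epsilon^B$.*

*Proof* Lemma 4.1 gives $\theta_n\asymp(\log n)^{2\alpha}$. Also $\nu(\|v-x\|^2>\theta_n^{-1}\log n)\le n^{-3/4}$. This proves the bound on $\|V-x\|$.

Write $V^{(j)}=b_j+\varsigma_j\xi_j$, where the $\xi_j$ are independent standard normal variables and $\varsigma_j^2\le\lambda_j$. Using independent copies $\xi_j'$, set
$$V_s^{(j)}=b_j+\varsigma_j\big(\xi_j\cos(s\vartheta_j)+\xi_j'\sin(s\vartheta_j)\big),\qquad0\le s\le1.$$
The derivative $\dot V_s$ is independent of $V_s$. It is centred Gaussian, with covariance at most $\epsilon'^2$ times the identity. For a smooth $L$-Lipschitz function $f$ of finitely many coordinates, Jensen's inequality gives
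$$\mathbb Ee^{z(f(V_1)-f(V))}\le\int_0^1\mathbb Ee^{z\langle\nabla f(V_s),\dot V_s\rangle}ds\le e^{z^2L^2\epsilon'^2/2}.$$
Projection, mollification and Fatou's lemma extend this bound to all $L$-Lipschitz $f$. Therefore $v=V_1$ violates the inequalities in (1) with probability at most $6\exp(-(\log n)^{2b}/2)$, which is smaller than every power of $\epsilon$.

Let $Q$ be the law of $V_1$ given $V$, further conditioned on those inequalities. Put $S(y)=\mathbb E(\bar F(y|V_1)|V)$. By Markov's inequality, $\sup_y|S(y)-S_Q(y)|\le\epsilon^B/2$ with probability tending to one.

Let $c_{\mathbf k}(y)$ be the Hermite coefficients of $\bar F(y|\cdot)$. Mehler's formula gives $S(y)=\sum_{\mathbf k}\varrho_{\mathbf k}c_{\mathbf k}(y)\mathrm{He}_{\mathbf k}(V)$. The empirical coefficients in $\hat S$ are unbiased, with variances at most $\|\Omega\|_\infty/n=n^{-3/4}$. Moreover, $\cos\vartheta_j\le\exp(-\epsilon'^2/(2\lambda_j))$. By orthonormality,
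$$\mathbb E|\hat S(y)-S(y)|^2\le|I|n^{-3/4}+\exp(-\epsilon'^2\Lambda),\qquad \epsilon'^2\Lambda=(\log n)^{2b}.$$
For every $z>0$,
$$|I|\le e^{z\Lambda}\prod_j(1-e^{-z/\lambda_j})^{-1}\le\exp(z\Lambda+Cz^{-1/(2\alpha)}).$$
Taking $z=\Lambda^{-2\alpha/(2\alpha+1)}$ gives $|I|=n^{o(1)}$, because $2a+4b<2\alpha+1$. The mean squared error is thus smaller than every power of $\epsilon$. A union bound over the $O(\epsilon^{-2B})$ points of $\mathcal Y$ proves (2). □

**Lemma 4.4** *Let $\tau$ be a fixed positive power of $\epsilon$, and let $B$ be large enough. On $\mathcal E_n$, put $\bar\gamma=\int\gamma\,dQ$ and $M=\tau^{\bar\gamma\wedge0}\log(1/\tau)$. Whenever $\epsilon M^2$ is below a small constant,*
$$\tilde\gamma(\tau)=\bar\gamma+O(\epsilon^2M^4+\tau^\beta).$$

*Proof* Let $\bar m$ and $\bar\sigma$ be the $Q$-means of $m$ and $\sigma$. Put $q_0(p)=\bar m+\bar\sigma U_{\bar\gamma}(1/p)$, and fix $y=q_0(p)$ with $p\in[\tau/8,2\tau]$. Consider
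$$\ell(m,\sigma,\gamma)=\log\bar G_\gamma(z)=-\int_0^z\frac{dv}{1+\gamma v},\qquad z=\frac{y-m}\sigma.$$
At $(\bar m,\bar\sigma,\bar\gamma)$ we have
$$|\ell|\le C\log(1/\tau),\qquad \frac{1+v}{1+\gamma v}\le CM\quad(0\le v\le z).\tag{4.2}$$
For $\bar\gamma\ge0$, this follows from $v/(1+\bar\gamma v)\le|\ell|$. For $\bar\gamma<0$, it follows from $z\le\log(1/p)$ and $1+\bar\gamma z=p^{|\bar\gamma|}$.

Moving the parameters by $O(\epsilon)$ changes $z$ by $O(\epsilon(1+z))$, and changes $1+\gamma v$ by a relative amount $O(\epsilon M)$. So (4.2) persists on this neighbourhood. Differentiation then shows that the first partial derivatives of $\ell$ are $O(M^2)$ and the second ones are $O(M^3)$. For instance, $|\ell_\gamma|\le CM|\ell|$ and $|\ell_{\gamma\gamma}|\le CM^2|\ell|$.

Expand $e^\ell$ to second order and integrate against $Q$. The linear term vanishes, and (A3) gives
$$S_Q(q_0(p))=p\,(1+O(\epsilon^2M^4+\tau^\beta)).$$
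Since $S_Q$ is monotone, Lemma 4.3(2) yields (4.1) for $\hat Q$, with $\zeta=C(\epsilon^2M^4+\tau^\beta)$. Indeed, for large $B$ the grid covers the relevant range, and $\epsilon^B$ is negligible against both $\zeta\tau$ and $\zeta\tau^{-\bar\gamma}$. □

**Lemma 4.5** *Let $\gamma_1<0$ and $\eta(J+1)\ge\beta/|\gamma_1|$, and let $B$ be large enough. On $\mathcal E_n\cap\{\gamma(V)\le-\eta\}$,*
$$\check\gamma=\gamma(V)+O\big(\epsilon^{(1-\eta)\beta/|\gamma_1|}+\chi\epsilon\log(1/\epsilon)\big).$$

*Proof* Use (2.1), and put $\bar\kappa=\kappa(V)\in[1/|\gamma_1|,1/\eta]$. For $Q$-almost every $v$, we have $|y^*(v)-y^*(V)|\le C\epsilon$ and $|\kappa(v)-\bar\kappa|\le C\chi\epsilon$. Hence $S_Q$ vanishes above $y^*(V)+C\epsilon$ and is at least $c\epsilon^{1/\eta}$ below $y^*(V)-2C\epsilon$. It follows that $\hat y=y^*(V)+O(\epsilon)$.

The function
$$\psi(z)=\log\int A(v)\Big(1+z\,\frac{y^*(v)-\hat y}{\epsilon}\Big)^{\kappa(v)}Q(dv)$$
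has uniformly bounded derivatives up to order $J+1$ near zero. By (A3) and Lemma 4.3,
$$\log\hat S(\hat y-2^kt)=\bar\kappa\log(2^kt)+\psi\Big(\frac{\epsilon}{2^kt}\Big)+O\big(t^{\bar\kappa\beta}+\chi\epsilon\log(1/\epsilon)+\epsilon^{B-1/\eta}\big).$$
Multiply by $\pi_k$ and sum over $k$. The first term contributes $\bar\kappa\log2$. The Taylor polynomial of $\psi$ of degree $J$ cancels, leaving $O((\epsilon/t)^{J+1})$. Since $t\sim\epsilon^{1-\eta}$, the claim follows. □

**Lemma 4.6** *Assume (A1). Let $\psi_n:\mathbb R\to[-1,1]$ be $(\log n)^{-a}$-Lipschitz for some $a>\alpha+1/2$. Let $N_1,\dots,N_n$ be independent standard normal variables, independent of the design. For large $n$, there is a random $1$-Lipschitz function $f_n:\mathcal F\to[-1,1]$, independent of the design, such that the laws of $(X_i,f_n(X_i))_{i\le n}$ and $(X_i,\psi_n(N_i))_{i\le n}$ are at total variation distance $o(1)$.*

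*Proof* Put $d=\lceil48\log n\rceil$ and $\xi(u)=(u^{(j)}/\sqrt{\lambda_j})_{j\le d}$. Let $\Pi$ be the projection of $\mathbb R^d$ onto the centred ball of radius $2\sqrt d$. Let $W$ be a centred Gaussian field on $\mathbb R^d$ with covariance $\exp(-|z-z'|^2/2)$.

For unit vectors $v$, the process $\langle\nabla W(z),v\rangle$ has variance one. Its canonical distance is at most $\sqrt3|z-z'|+|v-v'|$. Dudley's entropy bound gives
$$\mathbb E\sup_{|z|\le2\sqrt d}|\nabla W(z)|\le C\sqrt{d\log d}.$$
With probability tending to one, this supremum is at most $\sqrt d\log d$. On that event put $f_n=\psi_n\circ W\circ\Pi\circ\xi$, and otherwise put $f_n=0$. The Lipschitz constant of $f_n$ is $O((\log n)^{-a}d^{\alpha+1/2}\log d)=o(1)$.

Chi-square tail bounds give $\mathbb P(\chi_d^2\le d/2)\le e^{-d/16}$ and $\mathbb P(\chi_d^2\ge4d)\le e^{-d/2}$. So, with probability tending to one, all the $\xi(X_i)$ lie in the ball and their squared mutual distances exceed $d$. Given such a design, the variables $W(\xi(X_i))$ are jointly Gaussian, with unit variances and correlations at most $n^{-24}$. Their Kullback–Leibler divergence from independent standard normal variables is $O(n^{-46})$, and Pinsker's inequality concludes. □

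### 4.1 Proof of Theorem 2.1

Put $S(y)=\mathbb E[\mathcal K(\|X-x\|/h)H((Y-y)/g)]/\mathbb E\mathcal K(\|X-x\|/h)$. By (A4) and Chebyshev's inequality, at deterministic points with $S(y)\asymp\tau_n$,
$$\hat{\bar F}_n(y|x)=S(y)\big(1+O_{\mathbb P}((n\rho_x(h)\tau_n)^{-1/2})\big).\tag{4.3}$$

(1) Write $\kappa=\kappa(x)$. Let $X'\sim\mu_h$, and let $\xi$ be independent of $X'$ with distribution function $H$. Then $S(y)=\mathbb E\bar F(y+g\xi|X')$. Put $\bar y=\mathbb E(y^*(X')-g\xi)$ and $\Delta=y^*(X')-g\xi-\bar y$.

The function $y^*$ is Lipschitz near $x$, so Lemma 4.2 gives $\|\Delta\|_{L^p}\le C_p(s_n+g)$ for every $p$. For $t\asymp t_n$, the variable $T=(1+\Delta/t)_+$ therefore has bounded moments of all orders. Since $\mathbb E\Delta=0$ and $|(1+z)_+^\kappa-1-\kappa z|\le C(z^2+|z|^{\kappa\vee2})$,
$$\mathbb ET^\kappa=1+O((s_n+g)^2/t^2).$$

Next, $t_n\ge s_n$ eventually, so $h\log(1/\tau_n)\to0$. Thus
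$$A(X')t^{\kappa(X')}=A(x)t^\kappa(1+O(h\log(1/\tau_n))),\qquad |T^{\kappa(X')}-T^\kappa|\le Ch(1+T^{\kappa+1}).$$
By (2.1) and (A3), uniformly for $t\asymp t_n$,
$$S(\bar y-t)=A(x)t^\kappa\Big(1+O\Big(\tau_n^\beta+h\log\frac1{\tau_n}+\frac{(s_n+g)^2}{t_n^2}\Big)\Big).$$
The leading term is a generalized Pareto tail with index $\gamma(x)$. By (4.3) and monotonicity, (4.1) holds with probability arbitrarily close to one when $\zeta$ is a large multiple of the stated rate. This proves (1).

(2) Given $\|X-x\|\le h$, the variable $X^{(1)}-x^{(1)}$ has density $(1+o(1))f(v)$, uniformly in $v$. Here $f$ is the log-concave density proportional to $\Psi_1(h^2-v^2)$. Consequently, uniformly in $y\ge0$,
$$S(\kappa+y)=(1+o(1))\,\kappa^{-\kappa}\int(v-y)_+^\kappa f(v)\,dv.\tag{4.4}$$

Let $\theta=\theta_1(h^2)\asymp s_n^{-2}$. By Lemma 4.1, $f(z/\sqrt\theta)/f(0)$ tends to $e^{-z^2}$ and is bounded by $e^{1-z^2}$. Hence $S(\kappa+Ms_n)\ge c_Ms_n^\kappa$ for every fixed $M>0$ and large $n$. Since $\tau_n=o(s_n^\kappa)$, the solution $y_n<h$ of $S(\kappa+y_n)=\tau_n$ satisfies $y_n/s_n\to\infty$.

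Put $v_n=h^2-y_n^2$ and $a_n=1/(2y_n\theta_1(v_n))$. Because $\theta_1(v_n)\ge cs_n^{-2}$, we have $y_n^2\theta_1(v_n)\to\infty$. Therefore $a_n=o(y_n)$ and
$$h^2-(y_n+a_nz)^2=v_n-\frac{z+o(1)}{\theta_1(v_n)}.$$
Lemma 4.1(3) gives $f(y_n+a_nz)/f(y_n)\to e^{-z}$ locally uniformly. By log-concavity, this ratio is eventually at most $e^{-z/2}$ for all $z\ge1$. Dominated convergence in (4.4) now gives
$$S(\kappa+y_n+a_nz)/\tau_n\to e^{-z}.$$
By (4.3), $\hat q_n(l_k\tau_n|x)=\kappa+y_n+a_n(\log(1/l_k)+o_{\mathbb P}(1))$. The levels $l_k$ are geometric, so every ratio of consecutive spacings tends to one in probability. Hence $\hat\gamma_n^P(x)\to0$. □

### 4.2 Proof of Theorem 2.2

It suffices to find two laws in the class, or mixtures of such laws, with two properties. Their samples must be at total variation distance $o(1)$, and their values of $\gamma(x)$ must differ by more than $2(\log n)^{-R_\chi-\delta}$. We give one construction for each term in $R_\chi$. Fix $a>\alpha+1/2$, arbitrarily close to $\alpha+1/2$, and put $\epsilon=(\log n)^{-a}$.

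(i) *Short tails.* Suppose $\gamma_1<0$, and put $\kappa=1/|\gamma_1|$ and $\delta_n=\epsilon^{\kappa\beta}/\log^2(1/\epsilon)$. Let $\Phi$ be the standard normal distribution function and set $\psi_n=-\kappa\epsilon\,\Phi^{1/\delta_n}$.

With $v=1-\Phi(w)$, we have $\Phi'(w)\le Cv\sqrt{\log(e/v)}$. Hence
$$|\psi_n'(w)|\le C\epsilon\,(v/\delta_n)\,e^{-v/(2\delta_n)}\sqrt{\log(e/v)}\le C\epsilon\sqrt{\log(1/\delta_n)},$$
and Lemma 4.6 applies with a slightly smaller exponent.

Let $T$ and $U$ be independent of each other and of $X$, with $\mathbb P(T\le t)=t^\kappa$ on $[0,1]$ and $U$ uniform on $[0,1]$. Compare the models
$$Y=f_n(X)+\kappa(1-T)\qquad\text{and}\qquad Y=\kappa(1-T-\epsilon U^{1/\delta_n}).$$
By Lemma 4.6, their samples are at total variation distance $o(1)$. For every realization of $f_n$, the first model belongs to $\mathcal P_0$ and has index $\gamma_1$.

In the second model, for $t\le1$,
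$$\mathbb P(Y>\kappa(1-t))=\mathbb E(t-\epsilon U^{1/\delta_n})_+^\kappa.$$
Put $A_n=\mathbb E(1-U^{1/\delta_n})^\kappa=1+O(\delta_n)$ and $p(t)=A_n\epsilon^{-\delta_n}t^{\kappa+\delta_n}$. For $0\le t\le\epsilon$, a beta integral shows that the probability equals $p(t)$ exactly. For $\epsilon<t\le1$, it lies between $A_nt^\kappa$ and $t^\kappa$. Its ratio to $p(t)$ is then
$$1+O(\delta_n\log(1/\epsilon))=1+o(p(t)^\beta).$$
Moreover, $p(t)=(t/t_1)^{\kappa+\delta_n}$, where $t_1\to1$ and $t_1\le1$ for large $n$. So (A2) and (A3) hold with
$$m=\kappa(1-t_1),\qquad \sigma=\frac{\kappa t_1}{\kappa+\delta_n},\qquad \gamma=-\frac1{\kappa+\delta_n}.$$
The two indices differ by a quantity of order $\delta_n=(\log n)^{-a\beta/|\gamma_1|-o(1)}$.

(ii) *Light tails.* Suppose $0\in\Gamma$, and put $k=e\,\epsilon^{-2}$. Let $Z_\gamma$ have survival function $\bar G_\gamma$, and let $T_j$ be an independent gamma variable with shape $j$ and unit scale. We use the classical identities
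$$(k/T_k)\,Z_0\overset d=Z_{1/k},\qquad (T_{k+1}/k)\,Z_{-1/k}\overset d=Z_0.$$

For $j\in\{k,k+1\}$, the density of $\log(T_j/k)$ is proportional to $\exp(jv-ke^v)$. This variable leaves $[-1,1]$ with probability $O(e^{-ck})=o(1/n)$. By the contraction theorem, its law conditioned on $[-1,1]$ is that of $\psi_n(N_1)$ for an $\epsilon$-Lipschitz function $\psi_n$. Let $f_n$ be given by Lemma 4.6.

If $\gamma_2>0$, take $j=k$ and compare $Y=e^{-f_n(X)}Z_0$ with $Y=Z_{1/k}$. If $\gamma_2=0$, take $j=k+1$ and compare $Y=e^{f_n(X)}Z_{-1/k}$ with $Y=Z_0$. In either case, the models are exactly generalized Pareto and belong to $\mathcal P_0$. Their samples are at total variation distance $o(1)$, and their indices differ by $1/k\asymp(\log n)^{-2a}$.

(iii) *Varying index.* By Lemma 4.1, $\rho_x(h)\le n^{-2}$ for $h=c(\log n)^{1/2-\alpha}$ with $c$ small. Take $m=0$, $\sigma=1$ and $\bar F=G$, and compare $\gamma(u)=\gamma_1$ with $\gamma(u)=\gamma_1+(h-\|u-x\|)_+$. The total variation distance between the samples is at most $1/n$, and the values of $\gamma(x)$ differ by $h$.

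Since $\mathcal P_0\subset\mathcal P_1$, the three constructions prove the theorem. □

### 4.3 Proof of Theorem 2.3

Choose $\eta$ so that $2\eta|\gamma_1|<1$ and $24\eta<\beta$. If $\gamma_2<0$, also require $3\eta<|\gamma_2|$. Then choose $J$ and $B$ as in Lemmas 4.4 and 4.5. On $\mathcal E_n$,
$$|\bar\gamma-\gamma(V)|\le\chi L\epsilon,\qquad |\gamma(V)-\gamma(x)|\le C\chi(\log n)^{1/2-\alpha}.\tag{4.5}$$
Lemma 4.4 with $\tau=\epsilon^\eta$ gives $\tilde\gamma(\epsilon^\eta)=\bar\gamma+o(1)$.

If $\tilde\gamma(\epsilon^\eta)<-2\eta$, then $\gamma(V)\le-\eta$ for large $n$. This requires $\gamma_1<0$, and Lemma 4.5 applies.

Otherwise $\bar\gamma\ge-3\eta$, which requires $\gamma_2\ge0$. Lemma 4.4 with $\tau=\epsilon^{2/\beta}$ then gives
$$\hat\gamma_n^*-\bar\gamma=O\big(\epsilon^{2-24\eta/\beta}\log^4(1/\epsilon)\big).$$

Since $a>\alpha-1/2$, we have $\epsilon\log(1/\epsilon)=o((\log n)^{1/2-\alpha})$. Together with (4.5), this bounds $|\hat\gamma_n^*-\gamma(x)|$ on $\mathcal E_n$ by a constant times
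$$\mathbb I\{\gamma_1<0\}\,\epsilon^{(1-\eta)\beta/|\gamma_1|}+\mathbb I\{\gamma_2\ge0\}\,\epsilon^{2-24\eta/\beta}\log^4(1/\epsilon)+\chi(\log n)^{1/2-\alpha}.$$
If $\gamma_1>0$, then $\chi=1$ and the last term dominates. In all cases, taking $a$ close to $\alpha+1/2$ and $\eta$ small makes the bound $o((\log n)^{-R_\chi+\delta})$. □

### 4.4 Proof of Corollary 2.4

Fix $0<\delta'<\delta|\gamma_1|/\beta$. By passing to subsequences, it is enough to treat two cases.

Suppose first that $\tau_n^{|\gamma_1|}\le(\log n)^{-\alpha-\delta'}$. Since $s_n\ge c(\log n)^{-\alpha}$, Theorem 2.1(2) applies with $\gamma=\gamma_1$. The estimator then tends to zero and is inconsistent.

Suppose next that the reverse inequality holds. Put $p_0=l_K\tau_n/2$, $\delta_n=\beta p_0^\beta$ and $p=p_0^{-\delta_n}\bar G_{\gamma_1}^{1+\delta_n}$. The function $p$ is a generalized Pareto tail with index $\gamma_1/(1+\delta_n)$. Its location is positive and tends to $0$, and its scale tends to $1$.

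Consider the covariate-free survival function $\bar F=\min\{\bar G_{\gamma_1},p\}$. Where it differs from $p$,
$$0\le1-\bar F/p\le\delta_n\log(p/p_0)\le p^\beta.$$
Thus it belongs to $\mathcal P_0$. Its quantiles agree with those of $\bar G_{\gamma_1}$ at all levels above $p_0$.

Generate samples from the two laws with the same covariates and the same uniform variables. By (2.2), the two values of $\hat\gamma_n^P(x)$ coincide with probability tending to one. The two indices differ by at least $c(\log n)^{-(\alpha+\delta')\beta/|\gamma_1|}$, which proves the claim. □
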